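# Minimax Rates for Online Stochastic Optimization with Wasserstein Drift under Polyak-Łojasiewicz Condition with Application in Conditional Value-at-Risk Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online minimization of an expected loss whose data distribution moves by at most $\eta$ per round in Wasserstein distance. The expected loss is smooth and satisfies the proximal Polyak-Łojasiewicz condition, while the sample losses may be nonsmooth, as in Conditional Value-at-Risk (CVaR) learning. The known excess loss in this setting is of order $\eta^{1/2}$. We show that this is optimal among methods that take one gradient per sample, but not among all methods. For Lipschitz weakly convex losses with a unique population minimizer, and for CVaR learning in particular, the minimax excess loss per round is $\Theta(\eta^{2/3}\log^{4/3}(1/\eta))$. It is attained by splitting the gradient into spatial scales and forgetting each scale at its own speed. We determine the rate for every mean-square Hölder exponent of the sample gradient, and find a phase transition exactly at the exponent of CVaR. Without uniqueness or any knowledge of the drift, we obtain the near-optimal dynamic regret $\widetilde O(1+T^{1/3}W^{2/3})$ for weakly convex losses, where $W$ is the cumulative drift. The previous bound was $O(\sqrt{T(1+W)})$.

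## 1 Introduction

When a data distribution changes over time, a learner has to decide how quickly to forget. Old samples reduce variance, but they describe an outdated distribution. The Wasserstein distance is a convenient measure of the change, since it refers neither to the loss nor to its minimizers.

Pun, Farokhi and Shames [15] analyze this model under the Polyak-Łojasiewicz (PL) condition. Their main application is Conditional Value-at-Risk (CVaR) learning, where every sample loss has a kink although the expected loss is smooth. They bound the regret of online stochastic gradient descent with step size $\gamma$ by $O((1+W)/\gamma+\gamma T)$, where $T$ is the horizon and $W$ the cumulative drift. At best, this is $O(\sqrt{T(1+W)})$. Their proof exposes a special feature of CVaR: a drift of size $\eta$ may change the gradient by $\sqrt\eta$, rather than by $\eta$.

We ask whether this square-root sensitivity actually makes CVaR harder to learn than a smooth loss. The answer depends on how the samples are used. For stochastic gradient methods it costs a power of $\eta$. For a learner that re-evaluates its samples, it costs exactly a factor $\log^{4/3}(1/\eta)$.

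The reason is that a large change of the gradient can only occur on a small spatial scale, and small scales are observed with little noise. Suppose that the sample gradient satisfies $\mathbb E\|g(x,w)-g(y,w)\|^2\lesssim\|x-y\|^\nu$. The component of the gradient at scale $r$ then drifts at speed $\eta/r$ and has variance $r^\nu$. With a window of its own, it can be tracked with squared error $\eta^{2/3}r^{2(\nu-1)/3}$. Fine scales dominate if $\nu<1$, coarse scales dominate if $\nu>1$, and all scales contribute if $\nu=1$. We prove the following rates, each with a matching lower bound.

| Exponent | Minimax excess loss per round |
|---|---|
| $0\le\nu<1$ | $\eta^{2/(4-\nu)}$ |
| $\nu=1$ (weakly convex losses, CVaR) | $\eta^{2/3}\log^{4/3}(1/\eta)$ |
| $1<\nu\le2$ (e.g., smooth losses) | $\eta^{2/3}$ |

The upper bounds (Theorem 1) assume a known drift bound and a unique minimizer. Theorem 2 removes both assumptions and bounds the regret at the same rates up to logarithms. Theorems 3 and 4 give the lower bounds, including the bound $\Omega(\sqrt{TW})$ for every one-gradient method on a two-dimensional CVaR problem.

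### 1.1 Related Works

Besbes, Gur and Zeevi [2] prove that $\sqrt{TV}$ is the minimax regret for strongly convex losses with noisy gradient feedback, where $V$ is the cumulative sup-norm variation of the losses; see also [4]. Tracking guarantees for stochastic gradient methods are given in [5] under strong convexity and in [11] under the PL condition. CVaR learning under a PL condition is studied in [9], and under distribution drift with zeroth-order feedback in [18].

The rate $T^{1/3}P^{2/3}$ is known when $P$ is the path length of the minimizers. Baby and Wang [1] obtain it for the squared loss, and Huang and Wang [8] for strongly convex expected losses with Lipschitz sample gradients. This does not imply our result: in CVaR learning $P$ can be of order $T\sqrt\eta$, which turns that bound into $T\eta^{1/3}$. For weighted risk minimization in linear regression, Brock and Nagler [3] obtain the exponent $2/3$ from a bound on the gradient drift, and $1/2$ from a discrepancy bound. We obtain $2/3$ from the discrepancy alone. Keehan, Anderson and Wiesemann [12] optimize sample weights under Wasserstein drift. In [3, 8, 12], each sample enters the objective with a single weight, whereas we give it one weight per scale.

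Our method combines several known tools: smoothing over a ball [6], the telescoping sum of multilevel Monte Carlo [7], and Lepski's rule [13], variants of which select windows under drift in [8, 14]. The descent argument follows [10, 15]. To our knowledge, the rates for $0<\nu\le1$ and the separation from gradient feedback are new.

### 1.2 Notations

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p(\mathbb R)$ norm, $(a)_+=\max\{a,0\}$, and $\mathfrak M$ for the type-1 Wasserstein distance. The letters $c,C,\eta_0$ denote positive constants that may change between occurrences. They depend only on the decision dimension $n$ and the constants in the assumptions. In particular, they do not depend on the drift, the horizon or the dimension of the data.

## 2 Online Stochastic Optimization with a Known Drift Bound

### 2.1 Problem Formulation

Let $\mathcal R$ be a proper closed convex function on $\mathbb R^n$ whose domain $\mathcal X$ is compact with diameter at most $D$. Put $\mathcal X_a=\{x:{\rm dist}(x,\mathcal X)\le a\}$. A known loss $\mathcal L(x,w)$ is defined for $x$ in an open convex set $\mathcal U\supset\mathcal X_3$. The width $3$ is only a normalization, as any fixed neighborhood can be enlarged by rescaling $x$. Define

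$$\mathcal F_t(x)=\mathbb E_{w\sim\mathbb P_t}\mathcal L(x,w),\qquad \mathcal G_t=\mathcal F_t+\mathcal R,\qquad \Delta_t(x)=\mathcal G_t(x)-\min\mathcal G_t .$$

The distributions $\mathbb P_t$ are deterministic and unknown. In round $t$, the learner chooses $x_t\in\mathcal X$ and then observes one independent sample $w^t\sim\mathbb P_t$, and nothing else. We study the excess loss $\mathbb E\Delta_t(x_t)$ and ${\rm Regret}(T)=\sum_{t=1}^T\mathbb E\Delta_t(x_t)$.

**Assumption 1 (Regularity).** For $x\in\mathcal U$, the function $\mathcal L(x,\cdot)$ is $K$-Lipschitz. Each $\mathcal F_t$ has a $\beta$-Lipschitz gradient on $\mathcal U$. There is a known measurable map $g$ with $\|g\|\le G$ and $\mathbb E_{\mathbb P_t}g(x,w)=\nabla\mathcal F_t(x)$.

**Assumption 2 (Proximal PL Condition [10]).** Let

$$Q_t(y;x)=\langle\nabla\mathcal F_t(x),y-x\rangle+\tfrac\beta2\|y-x\|^2+\mathcal R(y)-\mathcal R(x).$$

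There is $\mu\in(0,\beta]$ such that $-\beta\min_yQ_t(y;x)\ge\mu\Delta_t(x)$ for all $t$ and $x\in\mathcal X$.

**Remark 1.** Convexity is not required. If $\mathcal F_t$ is convex and $\Delta_t(x)\ge c\|x-x_t^*\|^2$ for a minimizer $x_t^*$ and some $c\le\beta$, then Assumption 2 holds with $\mu=c/2$. To see this, take $y=x+(c/\beta)(x_t^*-x)$.

**Assumption 3 (Distribution Drifts).** $\mathfrak M(\mathbb P_{t+1},\mathbb P_t)\le\eta_t$ for all $t$.

In the upper bounds, this assumption is used only through its consequence

$$\sup_{x\in\mathcal U}|\mathcal F_{t+1}(x)-\mathcal F_t(x)|\le K\eta_t. \tag{1}$$

**Assumption 4 (Mean-Square Continuity).** There are $\nu\in[0,2]$ and $H>0$ such that, for all $t$ and $x,y\in\mathcal X_2$,

$$\mathbb E_{\mathbb P_t}\|g(x,w)-g(y,w)\|^2\le H\|x-y\|^\nu .$$

If $\nu>1$, we also require $\|g(x,w)-g(y,w)\|\le H\|x-y\|^{\nu-1}$ for all $w$.

The case $\nu=0$ always holds, and smooth sample losses have $\nu=2$. The next lemma shows that $\nu=1$ is automatic for weakly convex losses.

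**Lemma 1 (Weakly Convex Losses).** *Let Assumption 1 hold. Suppose that for some $\rho\ge0$ and every $w$, the function $f_w=\mathcal L(\cdot,w)+\frac\rho2\|\cdot\|^2$ is convex on $\mathcal U$, with subgradient $g_w(x)=g(x,w)+\rho x$. Then Assumption 4 holds with $\nu=1$.*

*Proof.* Let $r=\|y-x\|$. For $r>1$, use $\|g\|\le G$. For $0<r\le1$, put

$$B_w(v)=f_w(v)-f_w(x)-\langle g_w(x),v-x\rangle .$$

This function is convex and nonnegative, and $g_w(y)-g_w(x)$ is a subgradient at $y$. Hence, for every coordinate vector $e$,

$$r|\langle g_w(y)-g_w(x),e\rangle|\le B_w(y+re)+B_w(y-re).$$

Smoothness gives $\mathbb EB_w(v)\le\frac{\beta+\rho}2\|v-x\|^2$, so the right side has mean at most $2(\beta+\rho)r^2$. Summing over coordinates gives $\mathbb E\|g(y,w)-g(x,w)\|\le(2n(\beta+\rho)+\rho)r$. Multiplying by $2G$ bounds the second moment. ∎

We now describe the method. Let $r_j=2^{-j}$. With each sample $w^s$, store an independent vector $u^s$, uniform on the unit ball. For $z\in\mathcal X_1$, define

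$$Y_{s,0}(z)=g(z+u^s,w^s),\qquad Y_{s,j}(z)=g(z+r_ju^s,w^s)-g(z+r_{j-1}u^s,w^s)\quad(j\ge1).$$

The mean of level $j$ and its average over a window of length $N\le t$ are

$$m_{s,j}(z)=\mathbb EY_{s,j}(z),\qquad A^N_{t,j}(z)=\frac1N\sum_{s=t-N+1}^tY_{s,j}(z).$$

Fix a finest level $J$. Let $\mathcal Z=(r_J/\sqrt n)\mathbb Z^n\cap\mathcal X_1$, and let $z_t$ be a point of $\mathcal Z$ nearest to $x_t$, so that $\|z_t-x_t\|\le r_J$. Starting from $x_1\in\arg\min\mathcal R$, we update

$$x_{t+1}={\rm prox}_{\mathcal R/\beta}\big(x_t-\beta^{-1}\widehat g_t(z_t)\big),\qquad \widehat g_t=\sum_{j=0}^J\widehat m_{t,j}. \tag{2}$$

Here $\widehat m_{t,j}$ is a window average, specified below, whose length depends on $j$. We denote the gradient error by $e_t=\widehat g_t(z_t)-\nabla\mathcal F_t(x_t)$.

### 2.2 Performance Analysis

The first lemma is standard, and we include its proof to fix the constants.

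**Lemma 2 (Descent and Quadratic Growth).** *Under Assumptions 1–3, we have $\Delta_t(x_1)\le GD$, and the update (2) satisfies*

$$\Delta_{t+1}(x_{t+1})\le\Big(1-\frac\mu\beta\Big)\Delta_t(x_t)+\frac{\|e_t\|^2}{2\beta}+2K\eta_t. \tag{3}$$

*Moreover, ${\rm dist}(x,\arg\min\mathcal G_t)^2\le8\beta\mu^{-2}\Delta_t(x)$ for all $x\in\mathcal X$.*

*Proof.* The first claim holds because $\mathcal F_t$ is $G$-Lipschitz and $x_1$ minimizes $\mathcal R$.

Let $\bar x$ minimize $Q=Q_t(\cdot\,;x_t)$. The point $x_{t+1}$ minimizes the $\beta$-strongly convex function $Q+\langle e_t,\cdot\rangle$. Therefore,

$$Q(x_{t+1})\le Q(\bar x)+\langle e_t,\bar x-x_{t+1}\rangle-\frac\beta2\|\bar x-x_{t+1}\|^2\le-\frac\mu\beta\Delta_t(x_t)+\frac{\|e_t\|^2}{2\beta}.$$

Smoothness gives $\mathcal G_t(x_{t+1})-\mathcal G_t(x_t)\le Q(x_{t+1})$, and (1) gives $\Delta_{t+1}\le\Delta_t+2K\eta_t$. This proves (3).

For the last claim, let $y_0=x$ and $y_{k+1}=\arg\min Q_t(\cdot\,;y_k)$. Strong convexity and $Q_t(y_k;y_k)=0$ give

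$$\tfrac\beta2\|y_{k+1}-y_k\|^2\le-Q_t(y_{k+1};y_k)\le\Delta_t(y_k)\le(1-\mu/\beta)^k\Delta_t(x).$$

Thus the path has length at most $(2\beta/\mu)\sqrt{2\Delta_t(x)/\beta}$. Its limit is a minimizer by lower semicontinuity. ∎

The next lemma bounds the noise and the drift of each level.

**Lemma 3 (Properties of the Levels).** *Under Assumptions 1, 3 and 4, the following hold for $z\in\mathcal X_1$, with $b=\max\{G,\beta\}$:*

(a) $\mathbb E\|Y_{s,j}(z)\|^2\le Cr_j^\nu$ *and* $\|Y_{s,j}(z)\|\le Cr_j^{(\nu-1)_+}$;

(b) $\|m_{s,j}(z)\|\le br_j$ *and* $\|\sum_{j=0}^Jm_{s,j}(z)-\nabla\mathcal F_s(z)\|\le\beta r_J$;

(c) $\|m_{s+1,j}(z)-m_{s,j}(z)\|\le2nK\eta_s/r_j$.

*Proof.* For $j\ge1$, the two arguments of $g$ are at most $r_j$ apart. Conditioning on $u^s$ gives (a) and the first part of (b). For $j=0$, use $\|g\|\le G$. The sum in (b) telescopes to $\mathbb E\nabla\mathcal F_s(z+r_Ju^s)$, which gives the second part.

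For (c), the divergence theorem yields $\mathbb E\nabla f(z+ru)=\frac nr\mathbb E[f(z+rv)v]$, where $u$ is uniform on the unit ball and $v$ on the unit sphere. Apply this to $f=\mathcal F_{s+1}-\mathcal F_s$ at the radii defining level $j$, and use (1). ∎

For small $\eta>0$, define $\delta=\delta_\nu(\eta)>0$ and $\Lambda$ by

$$\delta^2=\begin{cases}\eta^{2/(4-\nu)},&\nu<1,\\ \eta^{2/3}\log^{4/3}(1/\eta),&\nu=1,\\ \eta^{2/3},&\nu>1,\end{cases}\qquad \Lambda=\begin{cases}\log^{1/3}(1/\eta),&\nu=1,\\1,&\nu\ne1.\end{cases}$$

**Theorem 1 (Excess Loss Bound).** *Suppose that Assumptions 1–4 hold with $\eta_t\le\eta\le\eta_0$, and that each $\mathcal G_t$ has a unique minimizer $x_t^*$. Choose*

$$J=\lceil\log_2(1/\delta)\rceil,\qquad N_j=\big\lceil\Lambda^{-1}\eta^{-2/3}r_j^{(2+\nu)/3}\big\rceil,\qquad \widehat m_{t,j}=A_{t,j}^{N_j}.$$

*Keep $x_t=x_1$ for $t\le N_0$, and apply (2) for $t\ge N_0$. Then, for $t\ge N_0$,*

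$$\mathbb E\Delta_t(x_t)\le GD\Big(1-\frac\mu{2\beta}\Big)^{t-N_0}+C\delta^2.$$

*In particular, $\mathbb E\Delta_t(x_t)\le C\delta^2$ for all $t\ge C\eta^{-2/3}$.*

*Proof.* Fix $t\ge N_0$ and $z\in\mathcal Z$. Note that $\delta/2<r_J\le\delta$. Hence $\sum_{j\le J}r_j^p$ is at most $C\delta^p$, $C\log(1/\eta)$ or $C$ when $p$ is negative, zero or positive, respectively.

*Bias.* By Lemma 3(c),

$$\sum_{j=0}^J\|\mathbb EA_{t,j}^{N_j}(z)-m_{t,j}(z)\|\le nK\eta\sum_{j=0}^J\frac{N_j-1}{r_j}\le\frac{C\eta^{1/3}}\Lambda\sum_{j=0}^Jr_j^{(\nu-1)/3}\le C\delta.$$

With Lemma 3(b), this gives $\|\mathbb E\widehat g_t(z)-\nabla\mathcal F_t(z)\|\le C\delta$.

*Noise at a fixed point.* Group the terms by the age of the sample:

$$\widehat g_t(z)=\sum_{k=0}^{N_0-1}X_k,\qquad X_k=\sum_{j:\,N_j>k}\frac{Y_{t-k,j}(z)}{N_j}.$$

The $X_k$ are independent. Levels $i\le j$ appear together in exactly $N_j$ of them. By the Cauchy-Schwarz inequality and Lemma 3(a),

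$$\begin{aligned}\sum_k\mathbb E\|X_k\|^2&\le C\sum_{j=0}^J\sum_{i\le j}\frac{(r_ir_j)^{\nu/2}}{N_i}\le C\Lambda\eta^{2/3}\sum_{j=0}^Jr_j^{\nu/2}\sum_{i\le j}r_i^{(\nu-4)/6}\\&\le C\Lambda\eta^{2/3}\sum_{j=0}^Jr_j^{2(\nu-1)/3}\le C\delta^2.\end{aligned}$$

Moreover,

$$\|X_k\|\le C\sum_{j=0}^J\frac{r_j^{(\nu-1)_+}}{N_j}\le C\Lambda\eta^{2/3}\delta^{(\nu-1)_+-(2+\nu)/3}.$$

The last expression equals $C\delta^{2-\nu}$, $C\delta/\log(1/\eta)$ or $C\delta^{(2\nu+1)/3}$ when $\nu<1$, $\nu=1$ or $\nu>1$, respectively. In each case it is at most $C\delta$. Bernstein's inequality, applied to each coordinate of $\xi_t(z)=\widehat g_t(z)-\mathbb E\widehat g_t(z)$, now yields

$$\Pr(\|\xi_t(z)\|>v)\le Ce^{-cv/\delta}\qquad(v\ge0). \tag{4}$$

*Noise at the iterate.* Since $z_t$ depends on the samples, we need a bound over all of $\mathcal Z$. Let $\lambda=\sqrt{\mu^3/(16\beta)}$ and

$$S_t=\max_{z\in\mathcal Z}\big(\|\xi_t(z)\|-\lambda\|z-x_t^*\|\big)_+ .$$

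Bound the maximum of the squares by their sum and integrate (4). This gives

$$\mathbb ES_t^2\le C\delta^2\sum_{z\in\mathcal Z}e^{-c\lambda\|z-x_t^*\|/\delta}\le C\delta^2,$$

because $\mathcal Z$ lies in a lattice of spacing at least $\delta/(2\sqrt n)$.

*Recursion.* The preceding bounds and $\|z_t-x_t\|\le\delta$ give $\|e_t\|\le C\delta+S_t+\lambda\|x_t-x_t^*\|$. By quadratic growth and the choice of $\lambda$,

$$\frac{\|e_t\|^2}{2\beta}\le\frac{(C\delta+S_t)^2}{\beta}+\frac\mu{2\beta}\Delta_t(x_t).$$

Since $\eta\le\delta^2$, inequality (3) implies

$$\mathbb E\Delta_{t+1}(x_{t+1})\le\Big(1-\frac\mu{2\beta}\Big)\mathbb E\Delta_t(x_t)+C\delta^2.$$

Iterating from $t=N_0$ completes the proof. ∎

## 3 Online Stochastic Optimization with Unknown Drifts

### 3.1 Problem Formulation

We now let the drifts be unknown and uneven, and we allow many minimizers. Put $W=\sum_{t<T}\eta_t$. Assumption 4 with $\nu>1$ implies the same assumption with $\nu=1$, so we take $\nu\le1$ in this section.

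Let $T\ge2$, $J=\lceil\log_2T\rceil$ and $\sigma_j^2=C_0r_j^\nu\log T$, where $C_0$ is a sufficiently large constant. Let $\bar A_{t,j}^N(z)$ be the projection of $A_{t,j}^N(z)$ onto the centered ball of radius $br_j$. We apply Lepski's rule separately at each level. Namely, we set $\widehat m_{t,j}(z)=\bar A_{t,j}^{N}(z)$ for the largest $N\le t$ such that

$$\|\bar A_{t,j}^N(z)-\bar A_{t,j}^{N'}(z)\|\le\frac{4\sigma_j}{\sqrt{N'}}\qquad\text{for all }N'\le N. \tag{5}$$

The update (2) is applied from the first round on. It uses $O(t\log T)$ evaluations of $g$ in round $t$.

### 3.2 Performance Analysis

**Theorem 2 (Regret Bound).** *Suppose that Assumptions 1–4 hold with $\nu\le1$ and $W\le T$. Then*

$${\rm Regret}(T)\le C\log^4T+C\,T\,(W/T)^{2/(4-\nu)}\log^{8/3}T.$$

*For $\nu=1$, the second term is $CT^{1/3}W^{2/3}\log^{8/3}T$.*

*Proof.* We have $|\mathcal Z|\le CT^n$. By Bernstein's inequality and a union bound, there is an event $E$ of probability at least $1-1/T$ on which

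$$\|A_{t,j}^N(z)-\mathbb EA_{t,j}^N(z)\|\le C\bigg(\sqrt{\frac{r_j^\nu\log T}N}+\frac{\log T}N\bigg)$$

for all $N\le t\le T$, $j\le J$ and $z\in\mathcal Z$. By Lemma 3(b), projection does not increase this error, and it caps the error at $2br_j$. If $(\log T)/N\le r_j^\nu$, the square-root term dominates. Otherwise, $r_j\le r_j^\nu\le\sqrt{r_j^\nu(\log T)/N}$. In both cases, on $E$,

$$\|\bar A_{t,j}^N(z)-\mathbb EA_{t,j}^N(z)\|\le\sigma_j/\sqrt N. \tag{6}$$

Fix $j$. Let $N_t^*$ be the largest $N\le t$ such that

$$B_t(N):=\frac{2nK}{r_j}\sum_{s=t-N+1}^{t-1}\eta_s\le\frac{\sigma_j}{\sqrt N}.$$

This inequality holds for $N=1$ and, by monotonicity, for all $N\le N_t^*$. For these $N$, Lemma 3(c) and (6) give $\|\bar A_{t,j}^N(z)-m_{t,j}(z)\|\le2\sigma_j/\sqrt N$ on $E$. Thus $N_t^*$ satisfies (5), and the selected window is at least $N_t^*$. Taking $N'=N_t^*$ in (5), we obtain, on $E$,

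$$\max_{z\in\mathcal Z}\|\widehat m_{t,j}(z)-m_{t,j}(z)\|\le d_{t,j}:=\min\big\{2br_j,\ 6\sigma_j/\sqrt{N_t^*}\big\}. \tag{7}$$

Next we count the rounds with short windows. Put $\omega=2nKW/(r_j\sigma_j)$. If $N_t^*<N$, then either $t<N$ or $B_t(N)>\sigma_j/\sqrt N$. Since $\sum_{t=N}^TB_t(N)\le N\omega\sigma_j$, there are at most $N+\omega N^{3/2}$ such rounds. Hence, for any power of two $M$,

$$\sum_{t=1}^T\frac1{N_t^*}\le\frac TM+\sum_{N=2,4,\dots,M}\frac2N\big(N+\omega N^{3/2}\big)\le\frac TM+2\log_2M+C\omega\sqrt M.$$

If $\omega\le T$, choose $M$ within a factor two of $\min\{T,(T/\omega)^{2/3}\}$. If $\omega>T$, use the trivial bound $T$. In either case, the sum is at most $C(\log T+T^{1/3}\omega^{2/3})$. Therefore,

$$\sum_{t=1}^Td_{t,j}^2\le C\log^2T+C\log^{2/3}T\cdot\min\Big\{Tr_j^2,\ T^{1/3}W^{2/3}r_j^{2(\nu-1)/3}\Big\}. \tag{8}$$

The minimum is at most $T(W/T)^{2/(4-\nu)}$: use its first entry if $r_j\le(W/T)^{1/(4-\nu)}$, and its second entry otherwise.

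On $E$, Lemma 3(b) and (7) give

$$\|e_t\|^2\le2(J+1)\sum_{j=0}^Jd_{t,j}^2+8\beta^2r_J^2.$$

Outside $E$, the projections ensure $\|e_t\|\le C$, which contributes at most $C$ to $\sum_t\mathbb E\|e_t\|^2$. Finally, summing (3) yields

$$\frac\mu\beta\,{\rm Regret}(T)\le GD+2KW+\frac1{2\beta}\sum_{t<T}\mathbb E\|e_t\|^2.$$

The theorem follows from (8) and $W\le T(W/T)^{2/(4-\nu)}$. ∎

**Remark 2.** By (1), the theorem also holds with $KW$ replaced by $V=\sum_t\sup_{\mathcal U}|\mathcal F_{t+1}-\mathcal F_t|$. This is the variation budget of [2], measured on a neighborhood of the feasible set. Theorem 3(c) below shows that gradient feedback still has regret $\Omega(\sqrt{TV})$ under this budget.

## 4 Application to CVaR Statistical Learning

### 4.1 CVaR Formulation and Preliminaries

Fix $\alpha\in(0,1)$ and a prediction loss $\ell(\theta,w)$. Following [15, 16], let $x=(\theta,h)$ and

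$$\mathcal L(x,w)=h+\frac1\alpha(\ell(\theta,w)-h)_+,\qquad g(x,w)=(0,1)+\frac{\mathbf 1\{\ell(\theta,w)>h\}}\alpha\big(\nabla_\theta\ell(\theta,w),-1\big).$$

Then $\min_{h\in\mathbb R}\mathcal F_t(\theta,h)$ is the CVaR of $\ell(\theta,w)$ under $\mathbb P_t$. The minimum is attained at the $(1-\alpha)$-quantile $q_t(\theta)$.

Let $\mathcal X=\Theta\times I$, where $\Theta$ is compact and convex and $I$ is a compact interval. On $\mathcal X$, let $\mathcal R(\theta,h)=R(\theta)$ for a continuous convex regularizer $R$. Let $\mathcal U=\Theta'\times I'$ be an open convex neighborhood of $\mathcal X$.

**Assumption 5 (Prediction Loss).** Uniformly over $\theta\in\Theta'$ and $w$, the loss $\ell$ is Lipschitz in $w$, and $\nabla_\theta\ell$ is bounded and Lipschitz in $\theta$.

### 4.2 CVaR with Time-Varying Distribution

**Corollary 1.** *Let Assumption 5 hold. Suppose that each $\mathcal F_t$ is $\beta$-smooth on $\mathcal U$ and that Assumptions 2 and 3 hold. Then, for $W\le T$, the method of Section 3 satisfies*

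$${\rm Regret}(T)\le C\log^4T+CT^{1/3}W^{2/3}\log^{8/3}T.$$

*If the minimizers are unique and $\eta_t\le\eta\le\eta_0$, the method of Theorem 1 satisfies $\mathbb E\Delta_t(x_t)\le C\eta^{2/3}\log^{4/3}(1/\eta)$ for $t\ge C\eta^{-2/3}$.*

*Proof.* The loss is the maximum of two uniformly smooth functions, and $g$ is the gradient of an active one. Hence the weak convexity hypothesis of Lemma 1 holds for some $\rho$. Averaging the subgradient inequality shows that $\mathbb Eg(x,w)+\rho x$ is a subgradient of the differentiable function $\mathcal F_t+\frac\rho2\|\cdot\|^2$. Thus $g$ is unbiased, and Assumption 1 holds. After rescaling $x$, apply Lemma 1 and Theorems 1 and 2. ∎

Smoothness and a PL condition are also the hypotheses behind [15, Corollary 1]. The next lemma verifies them in a standard case.

**Lemma 4 (A Sufficient Condition).** *Let Assumption 5 hold. Suppose that, for every $w$, $\ell(\cdot,w)$ is convex and $\ell(\cdot,w)+R$ is $\lambda$-strongly convex on $\Theta$. Suppose also that, for every $t$:*

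(i) *for $\theta\in\Theta'$, the law of $\ell(\theta,w)$ has a density at most $p_1$ on $I'$;*

(ii) *for $\theta\in\Theta$, this density is at least $p_0>0$ on $I$, and $q_t(\theta)\in I$.*

*Then the $\mathcal F_t$ are uniformly smooth, Assumption 2 holds, and the minimizers are unique.*

*Proof.* By (i) and dominated convergence, $\nabla\mathcal F_t=\mathbb Eg$. The indicators in $g(x,w)$ and $g(x',w)$ differ only if $|\ell(\theta,w)-h|\le C\|x-x'\|$. For $x'$ near $x$, this has probability at most $Cp_1\|x-x'\|$. Thus $\nabla\mathcal F_t$ is locally Lipschitz with a uniform constant, and so is Lipschitz on the convex set $\mathcal U$.

CVaR is a supremum of expectations, so $\theta\mapsto\mathcal G_t(\theta,q_t(\theta))$ is $\lambda$-strongly convex. Let $\theta_t^*$ be its minimizer. By (ii),

$$\Delta_t(\theta,h)\ge\frac\lambda2\|\theta-\theta_t^*\|^2+\frac{p_0}{2\alpha}(h-q_t(\theta))^2.$$

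The quantile $q_t$ inherits the Lipschitz constant of $\ell(\cdot,w)$. Hence $\Delta_t(x)\ge c\|x-x_t^*\|^2$ with $x_t^*=(\theta_t^*,q_t(\theta_t^*))$, and Remark 1 applies. ∎

## 5 Lower Bounds

### 5.1 Preliminaries

We call a sequence of distributions *$\eta$-admissible* if consecutive members are within Wasserstein distance $\eta$. Learners may be randomized and may know $\eta$. A *one-gradient method* chooses a query point $\tilde x_t$ from its past observations and observes only $g(\tilde x_t,w^t)$. This covers online stochastic gradient and proximal gradient descent with any step sizes, momentum or averaging.

We use Le Cam's two-point argument [17, Chapter 2]. Suppose that, under two sequences of distributions, the laws of the observations before round $t$ have KL divergence at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Hence, for nonnegative functions with $\mathcal E^0+\mathcal E^1\ge s$ on $\mathcal X$,

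$$\mathbb E_0\mathcal E^0(x_t)+\mathbb E_1\mathcal E^1(x_t)\ge s/2. \tag{9}$$

**Lemma 5 (Undetectable Ramps).** *Let $(\mathbb Q^\tau)_{\tau\in[0,1]}$ be distributions with nonnegative excess losses $\mathcal E^\tau$. Suppose that*

(i) $\mathfrak M(\mathbb Q^\tau,\mathbb Q^{\tau'})\le\omega|\tau-\tau'|$;

(ii) *for every query, one observation under $\mathbb Q^\tau$ has KL divergence at most $\kappa$ from one under $\mathbb Q^0$;*

(iii) $\mathcal E^0+\mathcal E^1\ge s$ *on* $\mathcal X$.

*Let $N=\lceil\omega/\eta\rceil$ satisfy $N\kappa\le1/4$, and fix a learner. For each $t$, some $\eta$-admissible sequence gives expected excess loss at least $s/4$ in round $t$. For each $T\ge3N$, some $\eta$-admissible sequence gives expected cumulative excess loss at least $sT/24$.*

*Proof.* Divide time into blocks of length $3N$ and toss an independent fair coin for each. On tails, set $\tau=0$ throughout the block. On heads, raise $\tau$ linearly to $1$ in the first third, hold it in the second, and lower it to $0$ in the third. Every resulting sequence is $\eta$-admissible.

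Fix a round in a middle third and condition on the other coins. By the chain rule, the divergence between the two remaining alternatives is at most $2N\kappa\le1/2$. By (9), the excess loss averaged over the coin is at least $s/4$. There are at least $T/6$ such rounds, which proves the second claim. For the first, use a single block whose middle third contains $t$, discarding any rounds before the first. ∎

### 5.2 Lower Bounds for CVaR Learning

Consider a hedging problem with exposure $w_1\in[\alpha-1,\alpha]$ and an instrument with return $w_2\in\{-1,1\}$:

$$\ell(\theta,w)=w_1+\theta w_2,\qquad\Theta=I=[-a,a],\qquad a=\tfrac12\min\{\alpha,1-\alpha\},\qquad R=0. \tag{10}$$

Let $f$ be $\frac12$-Lipschitz and supported in $[-a,a]$. Define $\mathbb Q_f$ as follows. The sign $w_2$ is uniform. Given $w_2=-1$, the exposure is uniform, and given $w_2=1$, it has density $1+f'$. Let $\mathcal E_f(\theta)$ be the CVaR of $\ell(\theta,w)$ under $\mathbb Q_f$ minus its minimum over $\Theta$.

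**Lemma 6 (Properties of the Hedging Problem).** *The distributions $\mathbb Q_f$ satisfy the smoothness, PL and uniqueness hypotheses of Corollary 1, with constants depending only on $\alpha$. If $\mathbb P_t=\mathbb Q_f$, then $\mathcal E_f(\theta)\le\Delta_t(\theta,h)$. Moreover:*

(a) $\mathcal E_0+\mathcal E_f\ge f(0)^2/72$ *on* $\Theta$;

(b) $\mathfrak M(\mathbb Q_f,\mathbb Q_{\tilde f})\le\|f-\tilde f\|_1$ *and* ${\rm KL}(\mathbb Q_f\|\mathbb Q_0)\le\frac12\|f'\|_2^2$;

(c) *for every $x\in\mathbb R^2$, the law of $g(x,w)$ under $\mathbb Q_f$ has KL divergence at most $\|f\|_\infty^2/a$ from its law under $\mathbb Q_0$.*

*Proof.* The expected loss is $\mathcal F(\theta,h)=\frac12\Phi_f(h-\theta)+\frac12\Phi_0(h+\theta)$, where

$$\Phi_f(v)=v+\frac1\alpha\int_{\alpha-1}^\alpha(u-v)_+(1+f'(u))\,du.$$

On $[\alpha-1,\alpha]$ we have $\Phi_f'(v)=(v+f(v))/\alpha$, and $\Phi_f'$ is constant on either side of this interval. Thus $\mathcal F$ is $\frac3{2\alpha}$-smooth on $\mathbb R^2$ and $\frac1{2\alpha}$-strongly convex on $\mathcal X$. Remark 1 gives the PL condition.

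Let $q\in[-a,a]$ solve $q+f(q)=0$. Then $|q|\ge\frac23|f(0)|$, and the minimizer is $(-q/2,q/2)$. On $\mathcal X$ we have $\partial_h\mathcal F=(2h+f(h-\theta))/(2\alpha)$. Since $|f|\le a/2$, the minimum over $h\in\mathbb R$ is attained in $I$. Therefore,

$$\Delta_t(\theta,h)\ge\mathcal E_f(\theta)\ge\frac{(\theta+q/2)^2}{4\alpha}.$$

Adding the corresponding bound for $f=0$ gives $\mathcal E_0+\mathcal E_f\ge q^2/(32\alpha)$, which proves (a).

Given $w_2=1$, the distribution functions of $w_1$ under $\mathbb Q_f$ and $\mathbb Q_{\tilde f}$ differ by $f-\tilde f$. This gives the first part of (b). The second follows from ${\rm KL}\le\chi^2$.

For (c), the gradient is a function of $w_2$ and $\mathbf 1\{w_1>h-\theta w_2\}$. The conditional law of this indicator changes only if $w_2=1$ and $v=h-\theta\in[-a,a]$. In that case, its mean moves from $p=\alpha-v\in[a,1-a]$ to $p-f(v)$. The divergence is at most $f(v)^2/(2p(1-p))\le f(v)^2/a$. ∎

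**Theorem 3 (Lower Bounds for CVaR).** *Consider problem (10), and let $\eta\le\eta_0$. Each of the following holds for some $\eta$-admissible sequence of distributions of the form $\mathbb Q_f$, which may depend on the learner and on $t$ or $T$.*

(a) *For every learner and every $t$, $\ \mathbb E\Delta_t(x_t)\ge c\,\eta^{2/3}\log^{4/3}(1/\eta)$.*

(b) *For every learner and every $T\ge1/\eta$, $\ {\rm Regret}(T)\ge c\,T\eta^{2/3}$.*

(c) *For every one-gradient method and every $T\ge1/\eta$, $\ {\rm Regret}(T)\ge c\,T\eta^{1/2}$.*

*The same bounds hold for the excess CVaR of $\theta_t$ in place of $\Delta_t(x_t)$.*

*Proof.* By Lemma 6, it suffices to treat the excess CVaR. Let $\psi(v)=(1-|v|)_+$.

For (b) and (c), take $\mathbb Q^\tau=\mathbb Q_f$ with

$$f(v)=\frac{\tau\varepsilon}2\,\psi(v/\varepsilon). \tag{11}$$

By Lemma 6, conditions (i)–(iii) of Lemma 5 hold with $\omega=\varepsilon^2$ and $s=\varepsilon^2/288$. We may take $\kappa=\varepsilon$ for a general learner, and $\kappa=\varepsilon^2/a$ for a one-gradient method. Choose $\varepsilon=(\eta/8)^{1/3}$ in the first case and $\varepsilon=(a\eta/8)^{1/4}$ in the second. For small $\eta$, we have $N\kappa\le\omega\kappa/\eta+\kappa\le1/4$ and $3N\le1/\eta$. Lemma 5 gives (b) and (c).

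For (a), we stack bumps of decreasing widths, building the widest one first. Let

$$J=\big\lfloor\tfrac14\log_2(1/\eta)\big\rfloor,\qquad\varepsilon=c_0(\eta/J)^{1/3},\qquad M_j=2\varepsilon r_j/\eta,$$

where $c_0$ is a small constant. Put $\psi_j(v)=\psi(v/(ar_j))$ and $\varphi(u)=\min\{1,(2-2u)_+\}$. For real $k\ge0$, define

$$f_k=\varepsilon\sum_{j=1}^J\varphi(k/M_j)\,\psi_j .$$

Each $f_k$ is supported in $[-a,a]$. Its Lipschitz constant is at most $2\varepsilon/(ar_J)\le2\varepsilon\eta^{-1/4}/a$, which is below $1/2$ for small $\eta$. We compare the constant sequence $\mathbb Q_0$ with the sequence $\mathbb P_i=\mathbb Q_{f_{(t-i)_+}}$.

The $j$th coefficient of $f_k$ varies only for $k\in[M_j/2,M_j]$, where its speed is $\eta/r_j$. These intervals have disjoint interiors, and $\|\psi_j\|_1\le r_j$. Hence $k\mapsto f_k$ is $\eta$-Lipschitz in $L^1$, and the sequence is $\eta$-admissible.

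If $k\ge M_1$, then $f_k=0$. Otherwise, let $j\le J$ be the largest index with $M_j>k$. Since $\|\psi_i'\|_2^2=2/(ar_i)$,

$$\|f_k'\|_2^2\le\varepsilon^2\Big(\sum_{i\le j}\|\psi_i'\|_2\Big)^2\le\frac{C\varepsilon^2}{r_j}.$$

At most $M_j$ integers $k\ge1$ correspond to a given $j$. By Lemma 6(b), the divergence of all observations before round $t$ is at most

$$C\sum_{j=1}^J\frac{M_j\varepsilon^2}{r_j}=\frac{2CJ\varepsilon^3}\eta=2Cc_0^3\le\frac12 .$$

On the other hand, the heights of the bumps add up, so $f_0(0)=J\varepsilon=c_0\eta^{1/3}J^{2/3}$. Now (9) and Lemma 6(a) prove (a). ∎

With $W=T\eta$, parts (b) and (c) read $cT^{1/3}W^{2/3}$ and $c\sqrt{TW}$ for $1\le W\le\eta_0T$. Thus the rate $\sqrt{TW}$ of [15] cannot be improved by any one-gradient method, while the regret in Corollary 1 is optimal up to logarithms. Part (a) shows that the per-round bound in Corollary 1 is optimal up to a constant.

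### 5.3 Lower Bounds for General Losses

**Theorem 4 (Optimality for Every Exponent).** *For each $\nu\in[0,2]$, there are a loss and fixed values of the constants in Assumptions 1, 2 and 4 for which the following holds. For every $\eta\le\eta_0$, every learner and every $t$, some $\eta$-admissible sequence that satisfies these assumptions and has unique minimizers gives*

$$\mathbb E\Delta_t(x_t)\ge c\,\delta_\nu(\eta)^2.$$

*For every $T\ge1/\eta$, some such sequence gives ${\rm Regret}(T)\ge cT\eta^{2/(4-\min\{\nu,1\})}$.*

*Proof.* The case $\nu=1$ follows from Theorem 3 and Lemma 1. Otherwise, let $\mathcal R$ be the indicator of $[-1,1]$ and let $\mathcal U=(-5,5)$.

For $\nu>1$, take $\mathcal L(x,w)=\frac12(x-w)^2$ with $w\in\{-1,1\}$, and let $\mathbb Q^\tau$ have mean $\tau\varepsilon$. Lemma 5 applies with $\omega=\varepsilon$, $\kappa=\varepsilon^2$, $s=\varepsilon^2/4$ and $\varepsilon=(\eta/8)^{1/3}$.

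For $\nu<1$, take

$$\mathcal L(x,w)=\tfrac12x^2+w_2|x-w_1|,\qquad g(x,w)=x+w_2\,{\rm sgn}(x-w_1),$$

with $w_1\in[-1,1]\cup\{5\}$ and $w_2$ a uniform sign. Under $\mathbb Q^0$, the variable $w_1$ is independent of $w_2$. It is uniform on $[-\varepsilon,\varepsilon]$ with probability $\varepsilon^\nu$ and equals $5$ otherwise. Its density on $[-\varepsilon,\varepsilon]$ is $\varepsilon^{\nu-1}/2\ge1/2$. To obtain $\mathbb Q^\tau$, add $f'$ to this density when $w_2=1$, with $f$ as in (11).

Then $\mathcal F'(x)=x+f(x)$, so $\mathcal F$ is $\frac32$-smooth and $\frac12$-strongly convex. The probability that $w_1$ lies between $x,y\in\mathcal U$ is at most

$$\varepsilon^{\nu-1}\min\{|x-y|,2\varepsilon\}\le2|x-y|^\nu.$$

Hence Assumptions 1, 2 and 4 hold with constants independent of $\varepsilon$. As in Lemma 6, we may take $\omega=\varepsilon^2$ and $s=c\varepsilon^2$. The $\chi^2$-divergence is $\varepsilon^{1-\nu}\|f'\|_2^2\le\varepsilon^{2-\nu}=:\kappa$. Lemma 5 with $\varepsilon=(\eta/8)^{1/(4-\nu)}$ completes the proof. ∎

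## 6 Conclusion

We determined the minimax excess loss under bounded Wasserstein drift for smooth proximal PL objectives with unique minimizers, at every level of roughness of the sample gradient. CVaR learning lies at the phase transition, with rate $\eta^{2/3}\log^{4/3}(1/\eta)$, while one-gradient methods cannot improve on $\eta^{1/2}$. The gain requires storing samples and re-evaluating their gradients. The cumulative regret is determined here only up to logarithmic factors. Its exact logarithmic order and the optimal dependence on the decision dimension remain open.
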